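# The Curse of Dimensionality for Convex Constrained Monotone Equations with a Lipschitz Bound Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, lower bounds are proved for the equation $F(x)=0$, $x\in\Omega$, under the hypotheses of Hu and Wang: $F$ is continuous and monotone on $R^n$, is Lipschitz continuous on the closed convex set $\Omega$, and has a zero in $\Omega$. On the nonnegative orthant, the worst-case number of evaluations needed to reach a fixed residual is exponential in $n$ for every method, even a randomized one that evaluates $F$ outside $\Omega$. We also find the exact exponents when $n$ is fixed and a solution lies in a given ball about the starting point. On a full-dimensional polyhedron whose boundary meets the interior of that ball, with $n\ge4$, a residual $\varepsilon$ costs order $\varepsilon^{-(n-3)/2}$ evaluations, up to one logarithmic factor. On a convex set of dimension $m$ with $2\le m<n$, the exact order is $\varepsilon^{-(m-1)}$. Finally, the projection scheme of Hu and Wang can converge arbitrarily slowly in the plane, whatever search directions are used.

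## Keywords

Monotone Equations, Projection Method, Lower Bounds, Evaluation Complexity, Curse of Dimensionality

## 1. Introduction

This paper studies the cost of solving

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset R^n$ is nonempty, closed and convex, and the continuous mapping $F:R^n\to R^n$ satisfies

$$\langle F(x)-F(y),x-y\rangle\ge0,\quad\forall x,y\in R^n. \tag{2}$$

Many derivative-free methods for problem (1), such as [1] [2] [3], combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [4]. Hu and Wang [1] prove $\liminf\|F(x_k)\|=0$ for a method of this kind, and they observe that its iteration counts hardly depend on the dimension. Their hypotheses have a particular feature: monotonicity is assumed on all of $R^n$, but the Lipschitz bound only on $\Omega$. We ask what rate these hypotheses allow, for their method or for any other.

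When the regularity of $F$ is global, dimension-free bounds are known. Yoon *et al.* [5] give rates for the unconstrained projection step under Lipschitz, Hölder and $(L_0,L_1)$-Lipschitz conditions. The optimal dimension-free cost is of order $1/\varepsilon$ for Lipschitz saddle operators [6], and Rudomanov *et al.* [7] determine it up to a logarithm for $(L_0,L_1)$-Lipschitz monotone equations. Hamiss *et al.* [8] prove convergence for problem (1) without a Lipschitz condition. The variational inequality associated with problem (1) can be solved in a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ [9] [10]. Anagnostides *et al.* [10] also give an exponential lower bound for finding Minty solutions, but their hard operators are not monotone.

We show that under the hypotheses of [1] the equation is far harder than the variational inequality. There are three results.

1) Let $\Omega=R^n_+$ with $n\ge4$, let the Lipschitz constant on $\Omega$ be $1$, and let a solution lie within distance $\sqrt2$ of $(1,\dots,1)$. Every method needs more than $2^{n-5}$ evaluations in the worst case to reach $\|F(x)\|\le1/192$ with probability $1/2$.

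2) In fixed dimension, the optimal exponent of $1/\varepsilon$ is $(n-3)/2$ on full-dimensional polyhedra with $n\ge4$, provided that the boundary meets the interior of the ball known to contain a solution. It is $m-1$ on convex sets of dimension $m$ with $2\le m<n$. We also determine, up to logarithms of $1/\varepsilon$, how much a known global Lipschitz constant helps on these sets.

3) On $R^2_+$, the convergence theorem of [1] admits no rate, and no change of search direction can supply one.

Several ingredients are classical. Hiding a solution in one of many disjoint regions, or in a thin slab, is a familiar device of information-based complexity [11] [12]. Our hard mappings are regularized Lagrangian operators, in the spirit of the proximal method of multipliers [13]. The upper bounds use cutting planes [9] [10] and adapt Dudley's approximation of convex bodies [14]. The main task in the lower bound is to keep the mapping monotone on all of $R^n$, and uniformly Lipschitz on $\Omega$, while evaluations outside $\Omega$ reveal almost nothing.

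Section 2 recalls the projection scheme and constructs the hard mappings. Section 3 proves the lower and upper bounds. Section 4 gives examples, including the one with arbitrarily slow convergence, and Section 5 concludes.

## 2. The Projection Scheme and the Hard Mappings

We write $P_C$ for the Euclidean projection onto a closed convex set $C$, $\mathcal N_C$ for its normal cone, and $B(x,R)$ for a closed ball. For a real number $c$, put $c_+=\max\{c,0\}$.

**Algorithm 1:**

**Step 0** Take $x_0\in\Omega$ and $\sigma>0$. Set $k:=0$.

**Step 1** If $F(x_k)=0$, stop. Otherwise take any $z_k\ne x_k$ with

$$\langle F(z_k),x_k-z_k\rangle\ge\sigma\|x_k-z_k\|^2. \tag{3}$$

**Step 2** Set

$$x_{k+1}=P_\Omega[x_k-\beta_kF(z_k)],\qquad \beta_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}. \tag{4}$$

Increase $k$ by one and return to Step 1.

**Remark 1:** For $z_k=x_k+\alpha_kd_k$, Equation (3) is the line search condition (8) of [1]. The method of [1], run with zero tolerance, is therefore an instance of Algorithm 1. The points $z_k$ may lie outside $\Omega$.

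We now construct mappings that are hard for all methods. Fix $2\le m\le n-1$ and write

$$x=(t,s,\lambda)\in R^{n-2}\times R\times R.$$

Let $B_V$ be the unit ball of an $(m-1)$-dimensional subspace $V\subset R^{n-2}$. Given $\kappa>0$ and $\tau\in(0,1)$, put

$$\delta=\tau^2,\qquad\theta=\delta\kappa/4,\qquad\nu=\tau\theta/\kappa=\tau^3/4.$$

The hidden parameters are $a\in[0,1]$, $b\in[\theta,2\theta]$ and $u\in B_V$. There are two types of data.

**Type I.** Here $\|u\|=1$, $H=\{\lambda\ge0\}$, $I=[-b,\infty)$, and

$$g(w)=-\kappa+\frac{(\langle u,w\rangle-1+2\kappa)_+^2}{4\kappa}.$$

**Type II.** Here $H=\{\lambda=0\}$, $I=[-b,b]$, and

$$g(w)=-\kappa+\kappa\left(1-\frac{\|w-u\|^2}{4\kappa^2}\right)_+^2.$$

In both types, $g(u)=0$ and $\nabla g$ is $(2/\kappa)$-Lipschitz. On $B_V$ we have $-\kappa\le g\le0$ and $\|\nabla g\|\le1$. In Type I, $g$ is convex. Let

$$U_u=\{w\in B_V: g(w)>-\kappa\}.$$

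Then $\nabla g=0$ on $B_V\setminus U_u$. The set $U_u$ lies in the open ball about $u$ of radius $2\sqrt\kappa$ in Type I, because $\|w-u\|^2\le2-2\langle u,w\rangle$. In Type II it lies in the open ball about $u$ of radius $2\kappa$.

For $w\in B_V$ and $h\in R$, define

$$\phi(w,h)=\frac\delta2\|w\|^2+\max\{\tau|h-a|-\delta,\ -\delta\langle u,w\rangle\},$$

and let $\phi=+\infty$ when $w\notin B_V$. With $v=(v_t,v_s,v_\lambda)$, define the set-valued operators

$$T(w,h,\mu)=\big(\partial\phi(w,h)+(\mu\nabla g(w),0)\big)\times\big(-g(w)+\mathcal N_I(\mu)\big),$$

$$\Psi(v)=\{(v_t,v_s)\}\times\big(\nu v_\lambda+\mathcal N_{[-\kappa,\kappa]}(v_\lambda)\big).$$

The hard mapping is $F=(T^{-1}+\Psi)^{-1}$. Thus $v\in F(t,s,\lambda)$ if and only if there is a $\mu\in I$ such that, with $(w,h)=(t-v_t,s-v_s)$,

$$v\in T(w,h,\mu),\qquad\lambda-\mu\in\nu v_\lambda+\mathcal N_{[-\kappa,\kappa]}(v_\lambda). \tag{5}$$

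## 3. Complexity Analysis

Fix $x_0\in\Omega$ and $L,R>0$. The following assumptions are those of [1], with a name given to the distance to a solution.

**Assumption 1:** $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

**Assumption 2:** $F$ has a zero $x^*$ in $K=\Omega\cap B(x_0,R)$.

For $M\in[L,\infty]$, let $\mathcal F_M$ consist of the continuous monotone mappings on $R^n$ that satisfy both assumptions and are $M$-Lipschitz on $R^n$. The last condition is void for $M=\infty$, which is the setting of [1].

A *method* knows $\Omega,x_0,L,R,M$ and $\varepsilon$. It evaluates $F$ exactly at adaptively chosen points of $R^n$, and it may be randomized. All other computation is free. An *$\varepsilon$-solution* is a point $x\in\Omega$ with $\|F(x)\|\le\varepsilon$.

Let $N_M(\varepsilon)$ be the least $N$ for which some method has the following property: for every $F\in\mathcal F_M$, with probability at least $1/2$, one of its first $N$ evaluation points is an $\varepsilon$-solution.

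### 3.1. Lower Bounds for All Methods

We use three standard facts about monotone operators on $R^n$.

- The saddle subdifferential of a continuous real convex-concave function on a product of nonempty closed convex sets is maximal monotone [15].
- The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [16].
- The inverse of a maximal monotone, $\nu$-strongly monotone operator is everywhere defined, single-valued and $(1/\nu)$-Lipschitz.

**Lemma 1:** The mapping $F$ of Section 2 is monotone and $(1/\nu)$-Lipschitz on $R^n$, vanishes at $(u,a,0)$, and is $2$-Lipschitz on $H$.

**Proof:** The function $\frac\delta2\|w\|^2+\mu g(w)$ is convex for every $\mu\in I$. For $|\mu|\le b$ this follows from $2b/\kappa\le\delta$, and for $\mu>b$ in Type I it follows from the convexity of $g$. Hence $\phi(w,h)+\mu g(w)$ is convex-concave on $(B_V\times R)\times I$, and its saddle subdifferential $T$ is maximal monotone.

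At $(u,a)$ the second term of the maximum in $\phi$ is active, so $0\in\partial\phi(u,a)$. Since $g(u)=0$, we get $0\in T(u,a,0)$. Thus $0$ lies in the domain of $T^{-1}$ and in the interior of the domain of $\Psi$. The sum $T^{-1}+\Psi$ is therefore maximal monotone, and it is $\nu$-strongly monotone. This proves the first assertion, and Equation (5) gives $F(u,a,0)=0$.

Next we show that Equation (5) implies

$$v_\lambda=-g(w)\quad\text{for }x\in H. \tag{6}$$

This is clear if $\mu$ is interior to $I$. If $\mu=-b$, then $\lambda-\mu\ge\theta>\nu\kappa$, which forces $v_\lambda=\kappa$. We also have $v_\lambda\le-g(w)\le\kappa$, so Equation (6) holds. In Type II, the case $\mu=b$ would force $v_\lambda=-\kappa$ together with $v_\lambda\ge-g(w)\ge0$, so it cannot occur.

Take two points of $H$, and let $\Delta$ denote differences of the corresponding quantities. Write $v'=(v_t,v_s)$. The monotonicity of the two relations in Equation (5) gives

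$$\langle\Delta v',\Delta(w,h)\rangle+\Delta v_\lambda\Delta\mu\ge0,\qquad\Delta v_\lambda(\Delta\lambda-\Delta\mu)\ge0.$$

Equation (6) gives $|\Delta v_\lambda|\le\|\Delta w\|$. Since $(t,s)=(w,h)+v'$,

$$\begin{aligned}\|\Delta x\|^2&=\|\Delta(w,h)\|^2+\|\Delta v'\|^2+2\langle\Delta v',\Delta(w,h)\rangle+(\Delta\lambda)^2\\&\ge\|\Delta v'\|^2+(\Delta v_\lambda-\Delta\lambda)^2.\end{aligned}$$

Therefore $\|\Delta v\|\le\|\Delta x\|+|\Delta\lambda|\le2\|\Delta x\|$. ∎

**Lemma 2:** Let $w(t)=P_{B_V}[t/(1+\delta)]$. If

$$|s-a|>3\tau,\qquad|\lambda+b|>\tau\theta \tag{7}$$

and $w(t)\notin U_u$, then

$$F(t,s,\lambda)=\big(t-w(t),\ \tau\operatorname{sgn}(s-a),\ \kappa\operatorname{sgn}(\lambda+b)\big). \tag{8}$$

**Proof:** Let $v$ be the right side. We verify Equation (5) with $w=w(t)$, $h=s-v_s$ and $\mu=-b$.

The number $h-a$ has the sign of $s-a$, and $|h-a|>2\tau$. So $\tau|h-a|-\delta>\delta$, and the first term of the maximum in $\phi$ is active. The definition of $w(t)$ gives $t-w\in\delta w+\mathcal N_{B_V}(w)$. Hence $(v_t,v_s)\in\partial\phi(w,h)$.

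Moreover, $\nabla g(w)=0$, and $-g(w)+\mathcal N_I(-b)=(-\infty,\kappa]$ contains $v_\lambda$. Thus $v\in T(w,h,-b)$. The second inclusion in Equation (5) follows from $|\lambda+b|>\tau\theta=\nu\kappa$. ∎

**Theorem 1:** Suppose that $\partial\Omega\cap B(x_0,R)$ contains an $m$-dimensional closed ball $D$ of radius $\varrho$, where $m\ge2$ and the boundary is taken in $R^n$. Put

$$Z=\begin{cases}\left(\dfrac{L\varrho}{48\varepsilon}\right)^{(m-2)/2},&\text{if }\Omega\text{ has nonempty interior},\\[2ex]\left(\dfrac{L\varrho}{12\varepsilon}\right)^{m-1},&\text{if }\Omega\text{ has empty interior}.\end{cases}$$

Let $1\le N\le Z/4$ and $M\ge2^{6N+19}L$. For every method there is an $F\in\mathcal F_M$ such that, with probability at least $5/8$, each of the first $N$ evaluations, feasible or not, has norm greater than $\varepsilon$. Consequently, for every $M\in[L,\infty]$,

$$N_M(\varepsilon)>\min\left\{\frac Z4,\ \frac{\log_2(M/L)-19}{6}\right\}. \tag{9}$$

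**Proof:** Use Type I if $\Omega$ has interior points, and Type II otherwise. In the first case, a supporting hyperplane of $\Omega$ at the centre of $D$ contains $D$. In the second, some hyperplane contains $\Omega$. After a rigid motion and scalings of $x$ and $F$, we may therefore assume

$$L=2,\qquad\Omega\subset H,\qquad D=\{(t,s,0):t\in V,\ \|t\|^2+s^2\le2\}.$$

These changes preserve $M/L$ and $L\varrho/\varepsilon$. Set $\kappa=3\varepsilon/(L\varrho)$ and $\tau=4^{-N-3}$. Now $L\varrho=2\sqrt2$, so $\kappa>\varepsilon$. We also have $1/\nu=2^{6N+19}L$ and $(u,a,0)\in D$. By Lemma 1, all the hard mappings belong to $\mathcal F_M$.

By volume comparison, the unit ball of $R^j$ contains at least $\eta^{-j}$ points with mutual distances at least $\eta$. For Type II, apply this to $B_V$ with $\eta=4\kappa$. For Type I, take $j=m-2$ and $\eta=4\sqrt\kappa$, and lift the points to a unit hemisphere of $V$, which does not decrease distances. In both cases we obtain a finite set $\mathcal U$ of at least $Z$ vectors $u$ whose sets $U_u$ are disjoint.

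Choose $u\in\mathcal U$, $a\in[0,1]$ and $b\in[\theta,2\theta]$ independently and uniformly. Fix the random seed of the method. Consider all hypothetical runs of length $N$ in which each query $(t,s,\lambda)$ receives one of the four answers

$$(t-w(t),\pm\tau,\pm\kappa).$$

These runs contain fewer than $4^N$ query points in total, and the points do not depend on $(u,a,b)$. The probability that one of them violates Equation (7) is at most $4^N(6\tau+2\tau)=1/8$.

Fix $(a,b)$ for which no violation occurs. Follow the hypothetical run whose signs are those of Equation (8). Its $N$ points do not depend on $u$, and each corresponding $w(t)$ lies in at most one set $U_u$. With conditional probability at least $1-N/Z\ge3/4$, none lies in the chosen $U_u$. In that event, Lemma 2 and induction show that the actual run is this hypothetical run. All its answers have norm at least $\kappa>\varepsilon$.

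The probability of seeing a norm at most $\varepsilon$ is thus at most $1/8+1/4=3/8$. Averaging over the seed shows that the same bound holds for some fixed $(u,a,b)$. Equation (9) follows, since $N=N_M(\varepsilon)$ cannot satisfy both conditions of the theorem. ∎

### 3.2. Matching Upper Bounds

In the lemmas and proofs of this subsection we scale to $L=R=1$ and assume $\varepsilon\le1/2$. Then $K$ has diameter at most $2$, and $\|F\|\le2$ on $K$. Fix a zero $x^*\in K$. By Equation (2),

$$\langle F(x),x^*-x\rangle\le0,\quad\forall x\in R^n. \tag{10}$$

Constants in $O(\cdot)$ depend only on $n$ unless stated otherwise. The first two lemmas are known in substance [9] [11], and we include their short proofs.

**Lemma 3:** Let $P\subset R^j$ be a convex body with centroid $c$, and let $W$ be its width in a unit direction $e$. Then $\max_{y\in P}\langle e,y-c\rangle\ge W/(j+1)$, and

$$\operatorname{vol}\left\{y\in P:\langle e,y-c\rangle\le\frac W{2j+2}\right\}\le\left(1-(2j+2)^{-j}\right)\operatorname{vol}P.$$

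**Proof:** The first assertion follows from Minkowski's inclusion $c-P\subset j(P-c)$. Let $y_0$ attain the maximum. The subset $y_0+(P-y_0)/(2j+2)$ of $P$ lies in the halfspace $\langle e,y-c\rangle\ge W/(2j+2)$, which gives the second assertion. ∎

**Lemma 4:** Let $\dim K=n$ and $0<\eta\le1/2$. Let $G:K\to R^n$ be monotone and $2$-Lipschitz, with $\|G\|\le4$. Then $O(\log(1/\eta))$ evaluations of $G$ suffice to find $x\in K$ with $\langle G(x),x-y\rangle\le\eta$ for all $y\in K$.

**Proof:** Put $\gamma=\eta/16$. Starting from $K$, evaluate $G$ at the centroid $c_i$ of the current body, and retain the part where $\langle G(c_i),y-c_i\rangle\le0$. If $G(c_i)=0$, return $c_i$. By Lemma 3, after $O(\log(1/\eta))$ cuts the volume is below $\gamma^{2n}\operatorname{vol}K$.

For each $y\in K$, some point of $y+\gamma^2(K-y)$ has then been removed. Hence $\min_i\langle G(c_i),c_i-y\rangle\le8\gamma^2$. By the minimax theorem there are convex weights $p_i$, determined by the observed data, such that

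$$\sum_ip_i\langle G(c_i),c_i-y\rangle\le8\gamma^2,\quad\forall y\in K.$$

For $x=\sum p_ic_i$, monotonicity gives $\langle G(y),x-y\rangle\le8\gamma^2$. Replace $y$ by $x+\gamma(y-x)$ and use the Lipschitz bound. This yields $\langle G(x),x-y\rangle\le8\gamma+8\gamma=\eta$. ∎

From now on let $m=\min\{\dim\Omega,n-1\}$, and assume $m\ge1$. Note that $\dim K=\dim\Omega$. Let

$$S=\{x\in K:\langle F(x),y-x\rangle\ge0,\ \forall y\in K\}.$$

This set contains $x^*$. The next lemma is where monotonicity and continuity outside $\Omega$ are used.

**Lemma 5:** Let $y_0,\dots,y_m\in S$ be affinely independent, with $F(y_0)\ne0$. Then

$$E=\left\{\sum c_iy_i:\ \sum c_i=1,\ \sum c_iF(y_i)=0\right\}$$

contains $x^*$ and has dimension at most $m-1$.

**Proof:** For $x,y\in S$, the numbers $\langle F(x),y-x\rangle$ and $\langle F(y),x-y\rangle$ are nonnegative, and their sum is nonpositive. So both vanish.

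Let $\bar x=\sum p_ix^i$ be a convex combination of points of $S$. For $e\in R^n$ and $\alpha>0$, it follows that

$$0\le\sum p_i\langle F(\bar x+\alpha e)-F(x^i),\bar x+\alpha e-x^i\rangle=\alpha\Big\langle F(\bar x+\alpha e)-\sum p_iF(x^i),e\Big\rangle.$$

Divide by $\alpha$ and let $\alpha\to0$. Since $e$ is arbitrary, $F(\bar x)=\sum p_iF(x^i)$. Separating positive and negative coefficients shows that every affine dependence among points of $S$ also holds among their images.

The affine hull of $y_0,\dots,y_m$ contains $x^*$. Indeed, if $\dim K<n$, this hull is the affine hull of $K$. If $\dim K=n$, it is the hyperplane $\langle F(y_0),y-y_0\rangle=0$, which contains $S$. Thus $x^*=\sum c_iy_i$ with $\sum c_i=1$, and $\sum c_iF(y_i)=F(x^*)=0$. So $x^*\in E$. Since $y_0\notin E$, the dimension of $E$ is less than $m$. ∎

**Lemma 6:** Let $0<\eta\le\varepsilon$. With $O(\log^2(1/\eta))$ evaluations in $K$, one can find either an $\varepsilon$-solution or an affine subspace $E$ with $\dim E\le m-1$ and $\operatorname{dist}(x^*,E)\le\eta$.

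**Proof:** We stop as soon as an $\varepsilon$-solution is evaluated. If $\dim K<n$, translate so that the affine hull of $K$ is a subspace $Y$. Otherwise let $Y$ be any subspace of dimension $n-1$. Put $\eta'=\eta/(8m+8)$.

Given $t$ in the relative interior of $P_YK$, we first show how to find, with $O(\log(1/\eta))$ evaluations, one of the following:

(i) a point $x\in S$ with $P_Yx=t$, together with $F(x)$;

(ii) a unit vector $e\in Y$ with $\langle e,P_Yx^*-t\rangle\le\eta'$.

If $\dim K<n$, compute $P_YF(t)$. When it vanishes we have (i). Otherwise its direction gives (ii), by Equation (10).

If $\dim K=n$, use coordinates in $Y\times R$ and write $F=(F',F_n)$. The fibre of $K$ over $t$ is an interval $[\ell(t),h(t)]$, where $\ell$ is convex and $h$ is concave. Evaluate $F$ at both endpoints. Suppose that $F_n(x)\ge0$ at $x=(t,\ell(t))$. Take $\zeta\in\partial\ell(t)$ and put $v=F'(x)+F_n(x)\zeta$. Then

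$$\langle F(x),y-x\rangle\ge\langle v,P_Yy-t\rangle,\quad\forall y\in K.$$

So $v=0$ gives (i), and $v\ne0$ gives (ii) with $e=v/\|v\|$. If $F_n\le0$ at the upper endpoint, argue in the same way with a supergradient of $h$.

In the remaining case, $F_n$ changes sign on the fibre. Bisection finds a point $x$ of the fibre with $|F_n(x)|\le\varepsilon\eta'/4$. As $x$ is not an $\varepsilon$-solution, $\|F'(x)\|\ge\varepsilon/2$. Equation (10) gives $\langle F'(x),P_Yx^*-t\rangle\le\varepsilon\eta'/2$, so the direction of $F'(x)$ gives (ii).

Now maintain a convex body $P\subset Y$ containing $P_Yx^*$, starting with $P=P_YK$. Suppose that all widths of $P$ exceed $\eta/2$. By Lemma 3, $P$ contains the ball of $Y$ of radius $4\eta'$ about its centroid $c$. Apply the procedure above at $m+1$ affinely independent points within distance $\eta'$ of $c$.

If all of them give (i), Lemma 5 supplies $E$. Otherwise we obtain a unit vector $e$ with $\langle e,P_Yx^*-c\rangle\le2\eta'$. Cutting $P$ by this inequality reduces its volume by a fixed factor, by Lemma 3. Because $P$ contains a ball of radius $4\eta'$ before each cut, there are $O(\log(1/\eta))$ rounds.

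At the end we know a unit vector $e_1\in Y$ and a number $b_1$ with $|\langle e_1,x^*\rangle-b_1|\le\eta/2$. If $\dim K<n$, take $E=\{y\in Y:\langle e_1,y\rangle=b_1\}$. If $\dim K=n$, repeat the whole process with $Y=e_1^\perp$ to obtain $e_2\perp e_1$ and $b_2$. Then take $E=\{y:\langle e_1,y\rangle=b_1,\ \langle e_2,y\rangle=b_2\}$, which has dimension $n-2=m-1$. ∎

**Theorem 2:** Let $q=LR/\varepsilon\ge2$ and $m=\min\{\dim\Omega,n-1\}\ge1$. Deterministic methods attain the following bounds.

(a) $N_\infty(\varepsilon)=O(q^{m-1}+\log^2q)$.

(b) If $n\ge3$ and $K$ contains an $n$-dimensional ball of radius $rR$, then

$$N_\infty(\varepsilon)=O\left(q^{(n-3)/2}\log q+\log^2q\right),$$

with a constant depending on $n$ and $r$.

(c) If $M<\infty$, then $N_M(\varepsilon)=O(\log(qM/L))$.

The methods in (a) and (b) evaluate $F$ only in $\Omega$.

**Proof:** (a) Apply Lemma 6 with $\eta=\varepsilon/4$. Cover $E\cap B(x_0,2)$ by $O(\varepsilon^{-(m-1)})$ balls of radius $\varepsilon/4$, and double their radii. One enlarged ball contains $x^*$. Evaluate $F$ at one point of $K$ in each enlarged ball that meets $K$. One of these points is within distance $\varepsilon$ of $x^*$, so it is an $\varepsilon$-solution.

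(b) Let $B(c,r)\subset K$ and $\eta=r\varepsilon/27$. Apply Lemma 6 with accuracy $\eta^2$, and enlarge $E$ if necessary to have dimension $n-2$. Move the origin to $P_Ex_0$. Then $x^*=x^\parallel+x^\perp$, where $x^\parallel\in E$, $\|x^\parallel\|\le1$ and $\|x^\perp\|\le\eta^2$. All points of $K$ have norm at most $4$.

Let $\mathcal A$ be a $\sqrt\eta$-net of the sphere of radius $2$ in $E$, with $O(\eta^{-(n-3)/2})$ points. Put $Q=P_E+\eta^{-2}P_{E^\perp}$. For each $a\in\mathcal A$, define

$$G_a(x)=F(x)+\eta^4Q(x-a).$$

The added term is monotone, is $\eta^2$-Lipschitz, and has norm at most $6\eta^2$ on $K$. So Lemma 4 gives $x_a\in K$ with $\langle G_a(x_a),x_a-y\rangle\le\eta^5$ for all $y\in K$. Evaluate $F$ at every $x_a$. The total cost is as stated, and it remains to show that some $x_a$ is an $\varepsilon$-solution.

First, the bound on the added term gives

$$\langle F(x_a),y-x_a\rangle\ge-13\eta^2,\quad\forall y\in K. \tag{11}$$

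Second, the choice $y=x^*$ and Equation (10) give $\langle Q(x_a-a),x_a-x^*\rangle\le\eta$. Write $x_a-x^*=w_a+w_a'$ with $w_a\in E$ and $w_a'\in E^\perp$. Using $\langle x^\perp,w_a'\rangle\ge-(\eta^4+\|w_a'\|^2)/2$, we obtain

$$\|w_a\|^2+\frac{\|w_a'\|^2}{2\eta^2}\le2\eta+\langle a-x^\parallel,w_a\rangle. \tag{12}$$

The right side is at most $8$, so $\|w_a'\|\le4\eta$.

Let $e\in E$ be a unit vector. There are $\ell\ge1$ and $a\in\mathcal A$ with $\|x^\parallel+\ell e-a\|\le\sqrt\eta$. For this $a$, Equation (12) gives

$$\ell\langle e,w_a\rangle\ge\|w_a\|^2-\sqrt\eta\,\|w_a\|-2\eta\ge-3\eta.$$

Thus $\max_a\langle e,w_a\rangle\ge-3\eta$ for every such $e$. By separation, the convex hull of the $w_a$ contains a vector of norm at most $3\eta$. The corresponding convex combination $\bar x=\sum p_ax_a$ satisfies $\|\bar x-x^*\|\le5\eta$.

Put $\bar y=\bar x+\eta(c-\bar x)$. Then $B(\bar y,\eta r)\subset K$, $\|\bar y-\bar x\|\le2\eta$ and $\|F(\bar y)\|\le7\eta$. Minimizing the left side of Equation (11) over this ball, and then using monotonicity, gives

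$$\eta r\|F(x_a)\|-13\eta^2\le\langle F(x_a),\bar y-x_a\rangle\le\langle F(\bar y),\bar y-x_a\rangle.$$

The weighted average of the right side is $\langle F(\bar y),\bar y-\bar x\rangle\le14\eta^2$. Hence $\sum p_a\|F(x_a)\|\le27\eta/r=\varepsilon$.

(c) We use the extragradient cut of [10]. Work in the affine hull of $K$, starting from $P=K$. Let $x$ be the centroid of $P$. If $\|F(x)\|>\varepsilon$, put $z=x-F(x)/(2M)$. Then $\|F(z)-F(x)\|\le\|F(x)\|/2$, so

$$\langle F(z),x-z\rangle\ge\frac{\|F(x)\|^2}{4M}>\frac{\varepsilon}{6M}\|F(z)\|.$$

By Equation (10), $\langle F(z),y-x\rangle<0$ whenever $\|y-x^*\|\le\varepsilon/(6M)$. The central cut $\langle F(z),y-x\rangle\le0$ is therefore nontrivial, and it retains the set $x^*+\frac{\varepsilon}{12M}(K-x^*)$. By Lemma 3, only $O(\log(M/\varepsilon))$ such cuts are possible. ∎

**Corollary 1:** Fix $\Omega$, $x_0$ and $R$. In each case below there are constants $c,C>0$ for which the bounds hold for all $q=LR/\varepsilon\ge2$ and all $M\in[L,\infty]$.

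(a) If $n\ge4$, and $\Omega$ is an $n$-dimensional polyhedron whose boundary meets the interior of $B(x_0,R)$, then

$$c\min\left\{q^{(n-3)/2},\log\frac ML\right\}\le N_M(\varepsilon)\le C\min\left\{q^{(n-3)/2}\log q,\log\frac{qM}L\right\}.$$

(b) If $\Omega$ has dimension $m$ with $2\le m<n$, then

$$c\min\left\{q^{m-1},\log\frac ML\right\}\le N_M(\varepsilon)\le C\min\left\{q^{m-1},\log\frac{qM}L\right\}.$$

**Proof:** In (a), some facet of $\Omega$ contains an $(n-1)$-dimensional ball lying in $B(x_0,R)$. In (b), $\partial\Omega=\Omega$, and $K$ contains an $m$-dimensional ball. By Equation (9), either $N_M(\varepsilon)>Z/4$ or $\log_2(M/L)<6N_M(\varepsilon)+19\le25N_M(\varepsilon)$. This gives the lower bounds. The upper bounds follow from Theorem 2 and $N_M\le N_\infty$. ∎

## 4. Examples

### 4.1. Standard Feasible Sets

The experiments of [1] use the first two sets below, and $(1,\dots,1)$ is one of their starting points. Take $n\ge4$.

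**Example 1.** Let $\Omega=R^n_+$, $x_0=(1,\dots,1)$ and $R=\sqrt2$. Theorem 1 applies to the unit ball of the hyperplane $x_n=0$ centred at $(1,\dots,1,0)$. Hence

$$N_\infty(\varepsilon)>\frac14\left(\frac L{48\varepsilon}\right)^{(n-3)/2}.$$

For $L=1$ and $\varepsilon=1/192$, the right side is $2^{n-5}$.

**Example 2.** Let $\Omega=\{x:\sum x_i\le n,\ x_i\ge-1\}$, $x_0=(1,\dots,1)$ and $R=2$. The facet $\sum x_i=n$ contains an $(n-1)$-dimensional ball of radius $2$ about $x_0$. The bound of Example 1 holds with $24$ in place of $48$.

**Example 3.** On the simplex $\{x\ge0:\sum x_i=1\}$, $N_\infty(\varepsilon)$ has exact order $\varepsilon^{-(n-2)}$. By Theorem 2(a), no feasible set in $R^n$ has a larger exponent.

These bounds concern the worst mapping on each set. They say nothing about the particular test mappings of [1].

### 4.2. Arbitrarily Slow Convergence of the Projection Scheme

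In the plane, Theorem 2(a) solves the problem with $O(\log^2q)$ evaluations. Algorithm 1 has no rate there, even when $F$ is linear on $\Omega$.

**Theorem 3:** Let $\sigma>0$, and let $1\ge r_0>r_1>\cdots$ tend to zero. There is a continuous monotone $F:R^2\to R^2$, with $F(t,s)=(-s,t)$ on $\Omega=R^2_+$, such that every run of Algorithm 1 from $x_0=(1,1)$ satisfies

$$\|F(x_k)\|\ge r_k,\quad\forall k\ge0.$$

**Proof:** Let $\varphi$ be the continuous function on $[0,\infty)$ with $\varphi(0)=0$ whose slope on $[r_{k+1},r_k]$ is

$$\min\{1/5,\ r_0-r_1,\ \dots,\ r_k-r_{k+1}\},$$

and whose slope beyond $r_0$ is $1/5$. It is an increasing bijection of $[0,\infty)$. Moreover, $\varphi(t)\le t/5$, the function $t-\varphi(t)$ is increasing, and $\varphi(r_k)\le r_k-r_{k+1}$. Define

$$\omega(\zeta)=(1+2/\sigma)\,\varphi^{-1}(\zeta/\sigma),\qquad F(t,s)=\big(-s,\ t-\omega((-s)_+)\big).$$

This is a rotation by a right angle, plus a continuous nondecreasing function of $s$ in the second component. So $F$ is continuous and monotone.

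Consider one iteration from $x=(t,s)$ to $x^+=(t^+,s^+)$, where $0\le s\le t$ and $t>0$. We claim that

$$t^+\ge t-\varphi(t),\qquad s^+\le t^+. \tag{13}$$

Let $z=(z_1,z_2)$ be the point chosen in Step 1, and let $v=F(z)$. Equations (2), (3) and (4) give

$$0<\beta\le1/\sigma,\qquad\|x^+-x\|\le\|x-z\|\le\|F(x)\|/\sigma\le2t/\sigma.$$

Also $t^+=(t-\beta v_1)_+$ and $s^+=(s-\beta v_2)_+$.

Suppose first that $z_2\ge0$. Then $0<\langle v,x-z\rangle=z_1s-z_2t$, so $z_1>0$. Hence $v_1\le0<v_2$, and Equation (13) follows.

Suppose next that $z_2=-\zeta<0$. Then $v_1=\zeta$ and

$$0<\langle v,x-z\rangle=\zeta t+z_1s-\omega(\zeta)(s+\zeta).$$

Therefore $\omega(\zeta)<\max\{t,z_1\}\le(1+2/\sigma)t$, which gives $\zeta\le\sigma\varphi(t)$. Thus $t^+\ge t-\beta\zeta\ge t-\varphi(t)$.

If $v_2\ge v_1$, then $s^+\le t^+$ follows from $s\le t$. If $v_2<v_1$, Equation (3) gives

$$\sigma\|x-z\|^2\le\zeta(t-z_1)+\zeta(s+\zeta)\le2\zeta\|x-z\|.$$

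So $s\le\|x-z\|\le2\varphi(t)$, and $s^+\le4\varphi(t)\le t-\varphi(t)\le t^+$. This proves Equation (13).

Write $x_k=(t_k,s_k)$. If $s_k\le t_k$ and $t_k\ge r_k$, then Equation (13) gives $s_{k+1}\le t_{k+1}$ and $t_{k+1}\ge r_k-\varphi(r_k)\ge r_{k+1}$. Both conditions hold for $k=0$. Hence $\|F(x_k)\|=\|x_k\|\ge r_k$ for all $k$. ∎

**Remark 2:** The proofs of Lemmas 2 and 3 in [1] apply the Lipschitz inequality at trial points, which need not belong to $\Omega$. The convergence theorem there remains true, because uniform continuity on bounded sets suffices for it (compare [8]). If $F$ is Lipschitz on all of $R^n$, inequalities (13), (14) and (19) of [1] also give $\sum_k\|F(x_k)\|^2<\infty$. Theorem 3 shows that no such quantitative conclusion follows from the hypotheses as stated.

## 5. Conclusion

In this paper, we showed that monotonicity and continuity on $R^n$, together with a Lipschitz bound on $\Omega$, do not make problem (1) tractable in high dimension. We found the optimal exponent for full-dimensional polyhedra whose boundary meets the interior of the search ball, and for lower-dimensional convex sets, in the ranges given in Corollary 1. The hard mappings have very large Lipschitz constants outside $\Omega$, and Theorem 2(c) shows that this is necessary. Our upper bounds count evaluations only and are not proposed as practical algorithms. Two questions remain open: whether the factor $\log q$ in Theorem 2(b) can be removed, and what the exact exponent is for general full-dimensional sets with curved boundary.

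## References

[1] Hu, Y.P. and Wang, Y.J. (2020) An Efficient Projected Gradient Method for Convex Constrained Monotone Equations with Applications in Compressive Sensing. *Journal of Applied Mathematics and Physics*, **8**, 983-998.

[2] Xiao, Y.H. and Zhu, H. (2013) A Conjugate Gradient Method to Solve Convex Constrained Monotone Equations with Applications in Compressive Sensing. *Journal of Mathematical Analysis and Applications*, **405**, 310-319.

[3] Liu, J.K. and Li, S.J. (2015) A Projection Method for Convex Constrained Monotone Nonlinear Equations with Applications. *Computers and Mathematics with Applications*, **70**, 2442-2453.

[4] Solodov, M.V. and Svaiter, B.F. (1998) A Globally Convergent Inexact Newton Method for Systems of Monotone Equations. In: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer Academic, 355-369.

[5] Yoon, T., Choudhury, S., Greenberg, E. and Loizou, N. (2026) Polyak-Type Extragradient Methods for Monotone Root-Finding Problems. arXiv:2609.26581.

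[6] Yoon, T. and Ryu, E.K. (2021) Accelerated Algorithms for Smooth Convex-Concave Minimax Problems with $O(1/k^2)$ Rate on Squared Gradient Norm. *Proceedings of the 38th International Conference on Machine Learning*.

[7] Rudomanov, M., Fomin, I., Gasnikov, A.V. and Stonyakin, F.S. (2026) Descending Everest, Part III: Oracle Complexity of Monotone Variational Inequalities with $(L_0,L_1)$-Lipschitz Operators. arXiv:2611.20296.

[8] Hamiss, K., Alshahrani, M. and Syed, M.N. (2026) Spectral Conjugate Gradient Projection Methods for Large-Scale Monotone Equations without Lipschitz Continuity. arXiv:2605.15570.

[9] Nemirovski, A., Onn, S. and Rothblum, U.G. (2010) Accuracy Certificates for Computational Problems with Convex Structure. *Mathematics of Operations Research*, **35**, 52-78.

[10] Anagnostides, I., Farina, G., Sandholm, T. and Zhang, B.H. (2025) A Polynomial-Time Algorithm for Variational Inequalities under the Minty Condition. arXiv:2504.03432.

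[11] Nemirovsky, A.S. and Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[12] Sikorski, K.A. (2001) *Optimal Solution of Nonlinear Equations*. Oxford University Press.

[13] Rockafellar, R.T. (1976) Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming. *Mathematics of Operations Research*, **1**, 97-116.

[14] Dudley, R.M. (1974) Metric Entropy of Some Classes of Sets with Differentiable Boundaries. *Journal of Approximation Theory*, **10**, 227-236.

[15] Rockafellar, R.T. (1970) Monotone Operators Associated with Saddle-Functions and Minimax Problems. *Proceedings of Symposia in Pure Mathematics*, **18**, Part 1, 241-250.

[16] Rockafellar, R.T. (1970) On the Maximality of Sums of Nonlinear Monotone Operators. *Transactions of the American Mathematical Society*, **149**, 75-88.
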